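\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\smq}{\textnormal{\textsc{smq}}}
\newcommand{\scq}{\textnormal{\textsc{scq}}}
\newcommand{\bi}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\newcommand{\out}{\operatorname{out}}
\newcommand{\sift}{\operatorname{sift}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Att}{\operatorname{Att}}
\newcommand{\Def}{\operatorname{Def}}
\newcommand{\probe}{\textsl{probe}}
\newcommand{\sweep}{\textsl{sweep}}
\newcommand{\good}{\mathit{good}}
\newcommand{\bad}{\mathit{bad}}

\title{Near-Tight Query Bounds for\\ Safety Synthesis Sans Specification}
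\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem, posed by Bloem, Chockler, Ebrahimi, Fisman and Riener, of finding a transducer inside an unknown safety language by membership and conjecture queries. They state a bound polynomial in the rank $n$, the incompatibility $m$ and the counterexample length $\ell$. We give an algorithm whose complexity does not depend on $m$. It makes at most $n$ conjectures on every target. If the target is a union of implementations over the input alphabet $\Sigma$, it asks $O(|\Sigma|n^2+n\log\ell)$ membership queries. In general, the cost depends on how long a doomed behavior can remain legal, and we prove nearly matching upper and lower bounds in this parameter. For output alphabet $\Gamma$, the worst case is $|\Gamma|^{n/2}$ queries up to polynomial factors, even when $m=1$. Thus the earlier polynomial bound does not hold for all targets.
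\end{abstract}

\section{Introduction}

Reactive synthesis turns a specification into a system that is correct for every behavior of its environment~\cite{PR89}. Often, however, no one has written the specification down, and all that is available is a way to judge individual behaviors and proposed designs. Automata learning is a natural tool in this situation. The $L^*$ algorithm~\cite{Ang87} and its refinements~\cite{RS93,KV94} identify a regular language from polynomially many membership and equivalence queries.

Learning has been applied to synthesis in several ways. It has been used to infer supervisors from a finite lookahead window on the plant~\cite{YLA95}, and winning regions of safety games whose description is known to the teacher~\cite{NT16,MHLNN20}. Learners of separating automata also allow many correct answers, and receive both positive and negative counterexamples; see~\cite{LSV26} for a recent account.

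We consider the model of Bloem, Chockler, Ebrahimi, Fisman and Riener~\cite{BCEFR20}. The target is a safety language $U$ over inputs $\Sigma$ and outputs $\Gamma$, and any transducer contained in $U$ is a solution. A membership query ($\smq$) asks which outputs may follow a given history. A conjecture query ($\scq$) proposes a transducer, and can only be refuted by a negative example. The main theorem of that paper, Theorem~4.5, states that
\[
O\big((mn|\Sigma|)^2\big)\ \ \scq\text{s}
\qquad\text{and}\qquad
O\big(m\ell(n|\Sigma|)^3\big)\ \ \smq\text{s}
\]
suffice. Here $n$ is the rank of $U$, $m$ is the largest number of pairwise conflicting transducers in $U$, and $\ell$ bounds the counterexample length. We know of no later improvement. We take the rank to be the size of the minimal automaton for the prefixes of $U$; the definition in~\cite{BCEFR20} needs a repair, which we discuss in Sec.~\ref{sec:correct}.

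Conflicts turn out to cost nothing. This matters because $m$ can be infinite already when $n=2$. If $U$ is a union of implementations, as in the applications that motivate the model, our algorithm needs only
\[
n\ \ \scq\text{s}
\qquad\text{and}\qquad
|\Sigma|n^2+n\lceil\log\ell\rceil\ \ \smq\text{s}.
\]

The real obstacle is a \emph{trap}: a legal history from which the environment can force a violation. Let $d$ be the largest number of steps it needs to do so, and let $\kappa=\max\{|\Sigma|,|\Gamma|\}$. Our main result, Theorem~\ref{thm:main}, is that on every target the algorithm asks at most $n$ $\scq$s and
\[
O\Big(|\Sigma||\Gamma|n^2+n\log\ell+n\cdot\min\big\{\kappa^{d},\,|\Gamma|^{\lfloor n/2\rfloor}\big\}\Big)
\]
$\smq$s, without knowing $n$ or $d$. For comparison, a full lookahead of $d$ steps inspects $(|\Sigma||\Gamma|)^d$ continuations of each history.

Both terms of the minimum are nearly optimal (Theorem~\ref{thm:lower}). Even for $m=1$ and $\ell\le n$, a randomized learner needs $\Omega(|\Gamma|^{\lfloor (n-1)/2\rfloor})$ queries in the worst case. For given $d$, it needs $\Omega(n\kappa^d/(d\log\kappa))$ queries once $\kappa^d\ge16$ and $n\ge3\lceil d\log\kappa\rceil$. In particular, Theorem~4.5 of~\cite{BCEFR20} is false as stated, and no other algorithm attains its bound. Over fixed alphabets, polynomially many queries suffice precisely when $d=O(\log n)$.

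We use discrimination trees~\cite{KV94} and the counterexample analysis of~\cite{RS93}. The difficulty lies in refuting a hypothesis that contains no transducer, for then there is nothing to conjecture. Testing such a negative verdict on the real system is an idea from black box checking~\cite{PVY02} and counterexample-guided control~\cite{HJM03}, but a direct test can cost about $|\Gamma|^n$ queries. Our main observation is that the hypothesis is already wrong at a state that it considers lost within $d+1$ steps. We detect this with two strategy trees, the usual certificate of a minimax value~\cite{KM75}. The exponent $n/2$ comes from applying the state-counting argument of conformance testing~\cite{Vas73,Chow78} along one strategy of the environment. The lower bounds build on combination locks~\cite{Moore56} and on the guessing argument for singletons~\cite{Ang88}.

\paragraph{An illustrative example}
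Suppose that a request $r$ must be followed by a grant $g$ in the same or the next step, and that grants are allowed only in steps with a request. Postponing a grant is legal, since a second request may arrive. It is also a trap, since after $\bi{r}{\overline g}$ the input $\overline r$ admits no output. So the only implementation copies $r$ to $g$, and $n=2$, $m=1$, $d=1$.

Our learner first conjectures the transducer that never grants. From the counterexample $\bi{r}{\overline g}\bi{r}{\overline g}$ it creates a state for $\bi{r}{\overline g}$. It sees that this state is lost, and its second conjecture avoids it and is correct. Observe that a symbolic query that allows both outputs on $r$ and then reads $\overline r$ has an empty answer, although no two implementations conflict. This is where the analysis in~\cite{BCEFR20} breaks down: its Proposition~B.6 attributes every empty answer to such a conflict.

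\paragraph{Outline}
Sec.~\ref{sec:defs} fixes notation. Sec.~\ref{sec:learn} describes the algorithm and Sec.~\ref{sec:correct} analyzes it. The lower bounds are in Sec.~\ref{sec:lower}, followed by a discussion in Sec.~\ref{sec:discuss}. Proofs that are omitted from the body are given in full in the appendix.

\section{Definitions and Notations}\label{sec:defs}

Let $\Sigma$ and $\Gamma$ be finite non-empty alphabets, with $\Gamma$ linearly ordered. Put $\Delta=\Sigma\times\Gamma$ and $\kappa=\max\{|\Sigma|,|\Gamma|\}$. Words over $\Delta$ are \emph{bi-words}, and $v\oplus u$ is the bi-word with input $v$ and output $u$. We write $w[i]$ for the $i$-th letter of $w$, $w[..i]$ for its first $i$ letters, and $w[i..]$ for the suffix starting at position $i$. Logarithms are to base $2$.

\subsection*{Safety Bi-Languages and Residuals}
For $U\subseteq\Delta^\omega$, let $P$ be the set of finite prefixes of its words. We call $U$ a \emph{safety} language if it contains every infinite word all of whose finite prefixes are in $P$. The \emph{residual} of $x\in\Delta^*$ is $\{w\mid xw\in P\}$; it is non-empty iff $x\in P$. We let
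\[
\out(x,\sigma)=\{\gamma\in\Gamma\mid x\bi{\sigma}{\gamma}\in P\}.
\]

\subsection*{Symbolic and Concrete Transducers}
We follow~\cite{BCEFR20}. A \emph{symbolic transducer} has finitely many states, one of them initial. Each state has a non-empty set of outputs and, for each input, a non-empty set of successors. The transducer \emph{generates} $v\oplus u$ if it has a run $q_0q_1\ldots$ on $v$ with $u[i]$ an output of $q_i$ for all $i\ge1$. Thus a generated finite word can be extended along any further input. A transducer is \emph{concrete} if all these sets are singletons. It is \emph{consistent} if the output words generated on each input word form a product of subsets of $\Gamma$.

A transducer is \emph{contained} in $U$ if all finite words that it generates are in $P$, and $U$ is \emph{realizable} if it contains a transducer. A \emph{target} is a realizable safety language for which $P$ is regular.

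\section{The Learning Algorithm}\label{sec:learn}

We first describe the queries and the hypothesis that the learner maintains.

\subsection{Setting and Data Structures}

\subsubsection*{Queries}
The two oracles are those of~\cite{BCEFR20}.
\begin{itemize}
\item A \emph{symbolic membership query} ($\smq$) consists of inputs $\sigma_1,\ldots,\sigma_{k+1}$ and non-empty sets $\theta_1,\ldots,\theta_k\subseteq\Gamma$. Its \emph{concretizations} are the words $x=\sigma_1\ldots\sigma_k\oplus u$ with $u\in\theta_1\times\cdots\times\theta_k$. The answer is the intersection of $\out(x,\sigma_{k+1})$ over all concretizations $x$. An empty answer comes with a word $x\bi{\sigma_{k+1}}{\gamma}\notin P$ for one such $x$.
\item A \emph{symbolic conjecture query} ($\scq$) consists of a symbolic transducer. The answer is \emph{true} if it is contained in $U$. Otherwise it is a \emph{counterexample}, a generated finite word outside $P$.
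\end{itemize}
We let $\ell\ge1$ bound the length of the counterexamples to conjectures. Our algorithm uses only singleton sets $\theta_i$. One such query yields $\out(x,\sigma)$, or decides whether a given word is in $P$. The lower bounds allow arbitrary queries.

\subsubsection*{The Hypothesis}
The learner keeps a prefix-closed \emph{basis} $B\subseteq P$, initially $\{\epsilon\}$. The elements of $B$ are the leaves of a binary tree whose inner nodes are labeled by bi-words. To \emph{sift} a word $x$, start at the root, and at a node labeled $e$ go right if $xe\in P$ and left otherwise. The leaf reached, $\sift(x)$, depends only on the residual of $x$. We maintain that $\sift(b)=b$ for $b\in B$. Hence the basis words have distinct non-empty residuals.

The \emph{hypothesis} is the automaton with states $B\cup\{\bot\}$, initial state $\epsilon$, rejecting sink $\bot$, and transitions
\[
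\delta\big(b,\bi{\sigma}{\gamma}\big)=
\begin{cases}
\sift\big(b\bi{\sigma}{\gamma}\big)&\text{if }\gamma\in\out(b,\sigma),\\
\bot&\text{otherwise.}
\end{cases}
\]
A \emph{discrepancy} is a pair $(b,z)\in B\times\Delta^*$ for which exactly one of $bz\in P$ and $\delta(b,z)\ne\bot$ holds. Whenever the learner finds one, it also knows which of the two holds. The method of~\cite{RS93} turns a discrepancy into a new state.

\begin{claim}\label{clm:refine}
Given a discrepancy $(b,z)$, at most $\lceil\log|z|\rceil$ $\smq$s suffice to add one word to $B$ and one inner node to the tree, preserving the properties above. The new label is a proper suffix of $z$.
\end{claim}

We solve the safety game on the hypothesis by the usual attractor computation. Let $A_0=\{\bot\}$ and
\[
A_{j+1}=\big\{q\mid\exists\sigma\,\forall\gamma.\ \delta\big(q,\bi{\sigma}{\gamma}\big)\in A_j\big\}.
\]
These sets increase with $j$. The \emph{height} $h(q)$ is the least $j$ with $q\in A_j$, or $\infty$ if there is none. For $q\in B$ we have
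\begin{equation}\label{eq:height}
h(q)=1+\min_{\sigma}\max_{\gamma}\,h\big(\delta\big(q,\bi{\sigma}{\gamma}\big)\big).
\end{equation}
A state of finite height $j\ge1$ has a successor of height $j-1$. Therefore the finite heights \emph{have no gaps}, and none exceeds $|B|$.

\subsubsection*{Extracting a Transducer}
Suppose that $h(\epsilon)=\infty$. For each state of infinite height and each input, choose the least output that leads to a state of infinite height; one exists by~\eqref{eq:height}. This defines a Mealy machine with at most $|B|$ states. Storing the last output in the state makes it a concrete transducer. Every word $z$ that it generates has $\delta(\epsilon,z)\ne\bot$, so a counterexample $z$ gives the discrepancy $(\epsilon,z)$.

If $\out(b,\sigma)\ne\emptyset$ for all $b\in B$ and $\sigma\in\Sigma$, then all basis states have infinite height and the chosen output is $\min\out(b,\sigma)$. In this case the learner computes only the transitions on the chosen outputs.

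\subsection{The Learning Algorithm}

Alg.~\ref{alg:main} works in rounds, and stores all answers so that no query is repeated. Each round either returns a transducer or finds a discrepancy.

\begin{algorithm}[ht]
\caption{The learner.}\label{alg:main}
\begin{algorithmic}[1]
\State $B\gets\{\epsilon\}$
\Loop
  \State obtain $\out(b,\sigma)$ for all $b\in B$ and $\sigma\in\Sigma$
  \If{one of these sets is empty}
     \State compute $\delta$ and $h$
  \Else
     \State $h(b)\gets\infty$ for all $b\in B$
  \EndIf
  \If{$h(\epsilon)=\infty$}
     \State extract a transducer $\mathcal A$ and ask $\scq(\mathcal A)$
     \If{the answer is \emph{true}}
        \State \Return $\mathcal A$
     \EndIf
     \State take the discrepancy given by the counterexample
  \Else
     \State alternate the queries of \probe\ and \sweep\ until one finds a discrepancy\label{line:search}
  \EndIf
  \State enlarge $B$ using Claim~\ref{clm:refine}
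\EndLoop
\end{algorithmic}
\end{algorithm}

It remains to describe line~\ref{line:search}, where the hypothesis asserts that the environment wins.

\subsubsection*{Attacks and defenses}
For each $q\in B$ of finite height, fix an input $\sigma_q$ attaining the minimum in~\eqref{eq:height}. Let $b\in B$ have finite height $j$.

The \emph{attack} $\Att(b)$ is the set of words $w$ with $\delta(b,w)\neq\bot$ such that, in the run from $b$ on $w$, each letter read in a state $q$ has input $\sigma_q$. Heights strictly decrease along such a run, so $|w|\le j-1$. There are at most $|\Gamma|^t$ such words of length $t$. For $w\in\Att(b)$ and $q=\delta(b,w)$, we call $(b,w)$ an \emph{escape} if there is an output
\[
\gamma\in\out(bw,\sigma_q)\setminus\out(q,\sigma_q).
\]
One query tests this, and an escape gives the discrepancy $\big(b,w\bi{\sigma_q}{\gamma}\big)$.

The \emph{defense} $\Def(b)$ has one bi-word for each input word of length $j-1$. It is obtained by running the hypothesis from $b$ and always choosing the least output that maximizes the height of the next state. By~\eqref{eq:height}, each step lowers the height by at most one. So $\delta(b,w)\ne\bot$ for all $w\in\Def(b)$, and if $bw\notin P$ then $(b,w)$ is a discrepancy.

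\subsubsection*{The procedure \probe}
In stage $j=1,2,\ldots,h(\epsilon)$, pick one state $b$ of height $j$, taking $b=\epsilon$ in the last stage. Such a state exists because the heights have no gaps. Test every word of $\Att(b)$ for an escape, and test $bw\in P$ for every $w\in\Def(b)$. Stop at the first discrepancy.

\subsubsection*{The procedure \sweep}
At level $t=0,1,2,\ldots$, go through all $b\in B$ of finite height and all $w\in\Att(b)$ of length $t$. Test whether $(b,w)$ is an escape, and whether $\sift(bw)$ equals $q=\delta(b,w)$. This takes at most $|B|$ queries per pair. Stop at the first escape or mismatch.

A mismatch also gives a discrepancy. Let $e$ label the lowest common ancestor of the leaves $\sift(bw)$ and $q$. Exactly one of $bwe$ and $qe$ is in $P$, while $\delta(b,we)=\delta(q,e)$. Hence one of $(b,we)$ and $(q,e)$ is a discrepancy.

\section{Correctness and complexity}\label{sec:correct}

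The analysis refers to three measures. The first two come from~\cite{BCEFR20}.

\subsubsection*{The Rank Measure}
The \emph{rank} $n$ of $U$ is the number of non-empty residuals. It is the number of states of the minimal automaton for $P$, not counting the rejecting sink.

In~\cite{BCEFR20} the rank is introduced by analogy with the minimal automaton, but is defined through a relation on input words. Let $R(v)$ be the set of residuals of the words of $P$ with input $v$. There, $v_1\sim_U v_2$ means that every member of $R(v_1)$ equals every member of $R(v_2)$. If all $R(v)$ are singletons, this is an equivalence with exactly $n$ classes. Otherwise it is not reflexive, so its index is undefined.

A second natural repair is the \emph{input rank} $\nu$, the number of distinct sets $R(v)$. We treat it in Theorem~\ref{thm:input} and Proposition~\ref{prop:input}. One could also add the identity to $\sim_U$, which gives an equivalence with at least $\nu$ classes. The exponential lower bound holds under all three readings.

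\subsubsection*{The Incompatibility Measure}
A \emph{mixture} of two transducers is a finite bi-word $v\oplus u$ such that, for each $i$, one of the two can emit $u[i]$ on reading $v[..i]$. Two contained transducers are \emph{incompatible} if some mixture is outside $P$.\footnote{In~\cite{BCEFR20} one asks instead that some $\smq$ on the positionwise unions of their outputs has an empty answer. This is equivalent. A mixture outside $P$ makes the query with one more input empty. Conversely, if the answer is empty, then it excludes a last output that one of the two transducers can emit, which gives a mixture outside $P$.} The \emph{incompatibility} $m$ of $U$ is the supremum of the sizes of sets of pairwise incompatible consistent transducers contained in $U$. Contrary to Lemma~4.6 of~\cite{BCEFR20}, it need not be finite.

\begin{claim}\label{clm:infinite}
Let $|\Sigma|=1$ and $\Gamma=\{0,1\}$. The target that forbids two consecutive outputs $1$ has $n=\nu=2$ and $m=\infty$.
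\end{claim}

\subsubsection*{The Depth Measure}
Depth is the counterpart of height in the real target. Let $Z_0=\Delta^*\setminus P$ and $Z_{j+1}=\{x\mid\exists\sigma\,\forall\gamma.\ x\bi{\sigma}{\gamma}\in Z_j\}$. These sets increase with $j$. Let $\dep(x)$ be the least $j$ with $x\in Z_j$, or $\infty$. For $x\in P$,
\begin{equation}\label{eq:depth}
\dep(x)=1+\min_\sigma\max_\gamma\,\dep\big(x\bi{\sigma}{\gamma}\big).
\end{equation}
A \emph{trap} is a word of $P$ of finite depth. The \emph{depth} $d$ of $U$ is the largest depth of a trap. If there are no traps we put $d=0$ and call $U$ \emph{trap-free}.

\begin{claim}\label{clm:depth}
For every target the following hold.
\begin{enumerate}
\item $\dep(\epsilon)=\infty$ and $d<n$.
\item $d=0$ iff $\out(x,\sigma)\ne\emptyset$ for all $x\in P$ and $\sigma\in\Sigma$.
\item $d=0$ in each of these cases: $U$ is a union of languages of transducers; $\sim_U$ is reflexive; $|\Sigma|=1$; $|\Gamma|=1$.
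\end{enumerate}
\end{claim}

\subsubsection*{Termination and Complexity Results}
Round $k$ starts with $|B|=k$, and $|B|\le n$. So there are at most $n$ rounds and at most $n$ conjectures. We begin with trap-free targets, where the incompatibility may be arbitrary.

\begin{lemma}\label{lem:trapfree}
If $d=0$, then Alg.~\ref{alg:main} returns a contained transducer in polynomial time, after at most $n$ $\scq$s and $|\Sigma|n^2+n\lceil\log\ell\rceil$ $\smq$s.
\end{lemma}
\begin{proof}
No set $\out(b,\sigma)$ is empty, so every round makes a conjecture. Obtaining these sets takes at most $|\Sigma|n$ queries. Only the at most $|\Sigma|n$ words $b\bi{\sigma}{\gamma}$ with $\gamma=\min\out(b,\sigma)$ are ever sifted. Each is tested at most once against each of the at most $n-1$ labels. Each counterexample costs at most $\lceil\log\ell\rceil$ further queries.
\end{proof}

Next we analyze line~\ref{line:search}. It is reached only if some $\out(b,\sigma)$ is empty. By Claim~\ref{clm:depth}, we then have $d\ge1$ and $|\Sigma|,|\Gamma|\ge2$. The attack and the defense together determine the real depth of a basis word.

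\begin{lemma}\label{lem:cert}
Let $b\in B$ have finite height $j$.
\begin{enumerate}
\item If there is no escape $(b,w)$, then $\dep(b)\le j$.
\item If $bw\in P$ for all $w\in\Def(b)$, then $\dep(b)\ge j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, let $w\in\Att(b)$ and $q=\delta(b,w)$. We show $\dep(bw)\le h(q)$ by induction on $h(q)\ge1$. Let $\gamma\in\Gamma$ and $w'=w\bi{\sigma_q}{\gamma}$. If $\gamma\notin\out(q,\sigma_q)$, then $bw'\notin P$ because $(b,w)$ is not an escape. Otherwise $w'\in\Att(b)$ and $h(\delta(b,w'))<h(q)$, so the induction hypothesis applies to $w'$. In both cases $\dep(bw')\le h(q)-1$. As $\gamma$ was arbitrary, $\dep(bw)\le h(q)$.

For the second item, we show $\dep(bw)\ge j-|w|$ for all prefixes $w$ of words in $\Def(b)$, by downward induction on $|w|$. All these words $bw$ are in $P$, which settles $|w|=j-1$. A shorter $w$ has, for every $\sigma$, an extension $w\bi{\sigma}{\gamma}$ that is again such a prefix. The bound for $w$ then follows from~\eqref{eq:depth}.

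In both items, take $w=\epsilon$.
\end{proof}

\begin{lemma}\label{lem:probe}
If $h(\epsilon)<\infty$, then \probe\ finds a discrepancy within $6\kappa^d$ queries.
\end{lemma}
\begin{proof}
If stage $j$ finds no discrepancy, then its word $b$ has depth exactly $j$ by Lemma~\ref{lem:cert}. This is impossible for $j>d$, and it is impossible for $b=\epsilon$. So \probe\ succeeds by stage $\min\{d+1,h(\epsilon)\}$. Stage $j$ asks at most
\[
|\Sigma|^{j-1}+\sum_{t<j}|\Gamma|^t\le3\kappa^{j-1}
\]
queries. Since $\kappa\ge2$, the sum over $j\le d+1$ is at most $6\kappa^d$.
\end{proof}

The bound for \sweep\ balances two facts. A small basis has short attacks, and a large basis leaves few residuals undiscovered.

\begin{lemma}\label{lem:sweep}
If $h(\epsilon)<\infty$ and $|B|=k$, then \sweep\ finds a discrepancy at a level $t\le\min\{k-1,\,n-k+1\}$. Over all rounds it asks at most $48\,n|\Gamma|^{\lfloor n/2\rfloor}$ queries.
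\end{lemma}
\begin{proof}
Since $\dep(\epsilon)=\infty$, Lemma~\ref{lem:cert} shows that an escape exists. Among all escapes, choose $(b,w)$ with $|w|$ minimal. The procedure stops by level $|w|\le h(b)-1\le k-1$.

Suppose that it completes level $t_0=n-k+1$ without stopping. Then $|w|>t_0$. For $1\le i\le t_0$, put $x_i=b\,w[..i]$ and $q_i=\delta(b,w[..i])$. Each $x_i$ is in $P$, because $bw$ has an extension in $P$. No mismatch was found, so $\sift(x_i)=q_i$. The states $q_i$ have distinct heights, and hence the words $x_i$ have distinct residuals.

Assume that some $x_i$ has the residual of a basis word. That word must be $\sift(x_i)=q_i$. The suffix $w'=w[i+1..]$ lies in $\Att(q_i)$ and satisfies $\delta(q_i,w')=\delta(b,w)$. Moreover, $q_iw'$ has the residual of $x_iw'=bw$. So $(q_i,w')$ is a shorter escape, which is impossible. Thus $B$ and the words $x_i$ give $k+t_0=n+1$ distinct non-empty residuals, a contradiction. This proves the first statement.

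It follows that level $t$ is visited only in rounds $k$ with $t+1\le k\le n-t+1$. So $t\le\lfloor n/2\rfloor$, and there are at most $n-2t+1$ such rounds. A state contributes to level $t$ only if its height is finite and exceeds $t$. Since the heights have no gaps, at most $k-t\le n-2t+1$ states contribute. Each contributes at most $|\Gamma|^t$ words, at a cost of at most $n$ queries per word. Substituting $s=\lfloor n/2\rfloor-t$, the total is at most
\[
n\sum_{t=0}^{\lfloor n/2\rfloor}(n-2t+1)^2|\Gamma|^t
\le n|\Gamma|^{\lfloor n/2\rfloor}\sum_{s\ge0}\frac{(2s+2)^2}{2^s}
=48\,n|\Gamma|^{\lfloor n/2\rfloor}.\qedhere
\]
\end{proof}

We can now treat arbitrary targets.

\begin{theorem}\label{thm:main}
Let $U$ be a target of rank $n$ and depth $d$, with any incompatibility. Given only $\Sigma$, $\Gamma$ and the two oracles, Alg.~\ref{alg:main} returns a transducer contained in $U$, obtained from a Mealy machine with at most $n$ states. It asks at most $n$ $\scq$s and
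\[
O\Big(|\Sigma||\Gamma|n^2+n\log\ell+n\cdot\min\big\{\kappa^{d},\,|\Gamma|^{\lfloor n/2\rfloor}\big\}\Big)
\]
$\smq$s. Its running time is at most this bound times a polynomial in $|\Sigma|$, $|\Gamma|$, $n$ and $\ell$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:probe}, every round that does not return finds a discrepancy and enlarges $B$. So the algorithm returns within $n$ rounds, and it returns only an accepted conjecture.

Computing the sets $\out(b,\sigma)$ and the transitions takes at most $|\Sigma|n+|\Sigma||\Gamma|n(n-1)$ queries in total. In line~\ref{line:search} the two procedures alternate, so in each round their numbers of queries differ by at most one. By Lemmas~\ref{lem:probe} and~\ref{lem:sweep}, this line costs at most
\[
n+2\min\{6n\kappa^d,\ 48\,n|\Gamma|^{\lfloor n/2\rfloor}\}
\]
queries over all rounds.

The word in a discrepancy is either a counterexample, or is at most $n$ letters longer than the longest current label (taken as $0$ if there is none). By induction on the rounds, all these words and all labels have length at most $\ell+n^2$. The applications of Claim~\ref{clm:refine} therefore cost $O(n\log(\ell+n^2))\subseteq O(n\log\ell+n^2)$ queries.

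Basis words are shorter than $n$, so all queries have polynomial length. The heights are computed in polynomial time in each round. The bounds for \probe\ and \sweep\ count all their tests, including those answered from stored results. This gives the time bound.
\end{proof}

The exponential term disappears if the learner can also \emph{execute} one correct system. By this we mean that it supplies inputs one at a time, and receives outputs that keep the history in $P$. The system may be nondeterministic and have infinitely many states.

\begin{corollary}\label{cor:blackbox}
With access to one correct system, every target can be learned in polynomial time. It suffices to use $O(|\Sigma||\Gamma|n^2+n\log\ell)$ $\smq$s and a total of $n$ conjectures and executions, each execution having at most $n$ steps.
\end{corollary}
\begin{proof}
Replace line~\ref{line:search} by one execution, which supplies $\sigma_q$ whenever the hypothesis is in state $q$. The height decreases in each step. So within $n$ steps we obtain $z\in P$ with $\delta(\epsilon,z)=\bot$, and $(\epsilon,z)$ is a discrepancy.
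\end{proof}

Finally we turn to the input rank. Here the incompatibility does have a role: it bounds the size of the implementation that always emits the least legal output. Making the least choice is a standard way to select a function from a relation.

\begin{theorem}\label{thm:input}
There is a learner that, on every trap-free target, asks at most $K=\min\{n,m\nu\}$ $\scq$s and $\ell\,(|\Sigma|K^2+K\lceil\log\ell\rceil)$ $\smq$s. It runs in time polynomial in $K$, $\ell$, $|\Sigma|$ and $|\Gamma|$.
\end{theorem}

So the number of conjectures improves on the bound stated in~\cite{BCEFR20} under this reading too. The two membership bounds are incomparable here, since ours is quadratic in $m$. However, the argument in~\cite{BCEFR20} bounds the number of states of each conjecture by the rank, and Proposition~\ref{prop:input} rules this out for $\nu$, even without traps.

\section{Lower Bounds}\label{sec:lower}

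We say that a class of targets \emph{needs $Q$ queries} if the following holds. There are oracles for its members such that every randomized learner that succeeds on each member with probability at least $1/2$ asks at least $Q$ queries, of both kinds together, in some execution. The learner may know the class and use unlimited time.

\begin{theorem}\label{thm:lower}
Let $|\Sigma|,|\Gamma|\ge2$. The following hold for targets of incompatibility $1$.
\begin{enumerate}
\item For $p\ge1$, the targets of rank at most $2p+1$ and depth $p$ need $|\Gamma|^p/2-1$ queries, with $\ell=p+1$. This remains so if $\nu$ and the index of the reflexive closure of $\sim_U$ are required to be at most $p+2$.
\item Let $d\ge1$, $p=\lceil d\log\kappa/\log|\Gamma|\rceil$ and $n\ge3p$. The targets of rank at most $n$ and depth $d$ need
\[
\frac12\Big\lfloor\frac{n}{3p}\Big\rfloor\Big\lfloor\frac{\kappa^d}{16}\Big\rfloor
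\]
queries, with $\ell\le n$.
\end{enumerate}
\end{theorem}

The proof uses a sequence of locks. The system must emit the password of each lock, and a mistake becomes visible only later.

\subsubsection*{The targets}
Fix $a\in\Sigma$, integers $r,p\ge1$, and \emph{passwords} $u_1,\ldots,u_r\in\Gamma^p$. Put $u=u_1\cdots u_r$. \emph{Lock} $i$ consists of the positions $(i-1)p+1,\ldots,ip$. Consider the deterministic automaton with states $\good_0,\ldots,\good_{rp}$ and $\bad_1,\ldots,\bad_{rp}$, where $\good_0$ is initial and $\top=\good_{rp}$ loops on all letters. The other transitions are as follows.
\begin{itemize}
\item On input $a$, the state $\good_s$ with $s<rp$ moves to $\good_{s+1}$ if the output is $u[s+1]$, and to $\bad_{s+1}$ otherwise.
\item On input $a$, the state $\bad_s$ has no transition if $p$ divides $s$. Otherwise it moves to $\bad_{s+1}$ on every output.
\item All letters with an input other than $a$ lead to $\top$.
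\end{itemize}
This is the \emph{plain} automaton.

For $|\Sigma|\ge3$ and $1\le d\le p$ we also use a \emph{keyed} variant, in which lock $i$ has a \emph{key} $y_i\in(\Sigma\setminus\{a\})\Sigma^{d-1}$. From each $\bad_s$ with $s$ in lock $i$, the first $d-1$ inputs of $y_i$ lead, on any outputs, along a chain of $d-1$ new states belonging to that lock. The last input of $y_i$ then has no transition. All other inputs in the new states lead to $\top$, and the remaining transitions are unchanged.

In both variants, $U$ is the set of infinite words that have a run. Every state has an outgoing transition, so $P$ is the set of finite words that have a run. A word is outside $P$ iff for some $i$ one of the following holds.
\begin{itemize}
\item[(A)] Its input begins with $a^{ip+1}$, and its outputs on lock $i$ differ from $u_i$.
\item[(B)] (Keyed variant only.) Its input begins with $a^sy_i$ for a position $s$ of lock $i$, and its outputs at positions $(i-1)p+1,\ldots,s$ are not a prefix of $u_i$.
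\end{itemize}

\begin{claim}\label{clm:locks}
A transducer is contained in $U$ iff every word that it generates on input $a^{rp+1}$ has $u$ as its first $rp$ outputs. The language $U$ is a target with $m=1$. The plain variant has rank at most $2rp+1$ and depth $p$. The keyed variant has rank at most $3rp$ and depth $d$.
\end{claim}

\subsubsection*{The oracles}
A symbolic query can mention exponentially many passwords, but the oracles need not reveal much about them. A \emph{guess} at lock $i$ asks whether $u_i$, or $y_i$, equals a given word. A right guess \emph{opens} the lock and reveals its password and key. No guesses are made at open locks.

\begin{lemma}\label{lem:oracle}
There are correct oracles that access the passwords and keys only through guesses, and make at most one wrong guess per query. Their counterexamples to conjectures have length $rp+1$. When they accept a conjecture, they make no wrong guess for it, and afterwards all locks are open.
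\end{lemma}
\begin{proof}
To \emph{check} a non-empty set $X\subseteq\Gamma^p$ at lock $i$ is to confirm that $X=\{u_i\}$, or else to \emph{fail} and produce an element of $X\setminus\{u_i\}$. If the lock is closed, we guess that $u_i$ is the least element of $X$. A wrong guess supplies the required element. After a right guess, or if the lock was already open, $u_i$ is known and the check can be completed. So only a failed check can involve a wrong guess.

For a conjecture, check for $i=1,\ldots,r$ the set of blocks that the transducer can emit on lock $i$ under input $a^{rp+1}$. At the first failure, return a word generated on this input that carries the offending block. It is outside $P$ by~(A). If no check fails, all locks are open, and the conjecture is correct by Claim~\ref{clm:locks}.

Now consider an $\smq$ with input word $v$. Neither (A) nor (B) depends on the last output of a word, so the answer is $\emptyset$ or $\Gamma$. For each $i\le r$ such that $v$ begins with $a^{ip+1}$, check the product of the query's sets on lock $i$. At the first failure, answer $\emptyset$ with a concretization that carries the offending block.

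If no check fails, then no concretization satisfies (A). Condition (B) is possible only in the keyed variant, and only for $s$ equal to the number of leading $a$'s in $v$. It also requires that $s$ lies in some lock $i$ and is followed by at least $d$ inputs. If these requirements fail, answer $\Gamma$. Otherwise, unless lock $i$ is open, guess that the $d$ inputs after position $s$ form $y_i$. If the guess is wrong, answer $\Gamma$. In the remaining case $u_i$ and $y_i$ are known, and they determine the answer and, if needed, a witness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose all passwords and keys independently and uniformly, and use the oracles of Lemma~\ref{lem:oracle}. Suppose that the learner always asks at most $Q$ queries, and submit its output as one more conjecture. With probability at least $1/2$, all locks are then open and at most $Q$ wrong guesses have been made.

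Suppose that each password and each key ranges over at least $S$ values. Fix the learner's random choices and the secrets of all locks except lock $i$. Until this lock opens, its secrets affect the execution only through negative answers to guesses. The guesses at lock $i$ therefore follow a fixed sequence, up to the first right one. By the union bound,
\begin{equation}\label{eq:guess}
\Pr[\text{lock $i$ is opened by one of its first $t$ guesses}]\le t/S.
\end{equation}

For the first item, use the plain variant with $r=1$. By~\eqref{eq:guess}, $1/2\le(Q+1)/|\Gamma|^p$. Every input word $v$ other than $\epsilon,a,\ldots,a^p$ has $R(v)=\{\Delta^*\}$. So both alternative notions of rank are at most $p+2$.

For the second item, let $r=\lfloor n/(3p)\rfloor$. If $\kappa=|\Gamma|$, then $p=d$ and we use the plain variant. Otherwise $|\Sigma|>|\Gamma|\ge2$ and $p\ge d$, and we use the keyed variant. In both cases the rank and $\ell$ are at most $n$, and the depth is $d$. There are $|\Gamma|^p\ge\kappa^d$ passwords and, in the keyed case, $(\kappa-1)\kappa^{d-1}$ keys. So we may take $S=\kappa^d/2$.

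Let $t=\lfloor\kappa^d/16\rfloor$, and call a lock \emph{cheap} if one of its first $t$ guesses opens it. By~\eqref{eq:guess}, the expected number of cheap locks is at most $r/8$. By Markov's inequality, the probability that at least $r/2$ locks are cheap is at most $1/4$. Hence in some successful execution more than $r/2$ locks are opened without being cheap. Each of them received at least $t$ wrong guesses, so $Q\ge rt/2$.
\end{proof}

Together, the upper and lower bounds locate the boundary of polynomial learnability.

\begin{corollary}\label{cor:threshold}
Fix alphabets with $|\Sigma|,|\Gamma|\ge2$ and a function $D:\mathbb N\to\mathbb N$. The targets of rank at most $n$ and depth at most $D(n)$ can be learned with a number of queries polynomial in $n$, $m$ and $\ell$ iff $D(n)=O(\log n)$. In that case, time polynomial in $n$ and $\ell$ suffices.
\end{corollary}
\begin{proof}
If $D(n)=O(\log n)$, apply Theorem~\ref{thm:main}. Otherwise apply the first item of Theorem~\ref{thm:lower} with $p=\min\{D(n),\lfloor(n-1)/2\rfloor\}$. Then $m=1$ and $\ell\le n$, while $p/\log n$ is unbounded.
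\end{proof}

For the input rank, polynomial time is lost already at depth one. Moreover, the product $m\nu$ in Theorem~\ref{thm:input} is optimal, up to a constant factor, as a bound on the size of an implementation.

\begin{proposition}\label{prop:input}
Let $k\ge1$.
\begin{enumerate}
\item For each odd $c\ge k$ there is a trap-free target with $|\Sigma|=1$, $|\Gamma|=4$, $m=2^k$ and $\nu\le2c$, in which every contained transducer has at least $mc$ states.
\item There is a target over binary alphabets with $d=m=1$ and $\nu\le k+4$, in which every contained transducer has at least $2^k$ states.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discuss}

For a given rank, the difficulty of synthesis from queries is governed by the delay between a losing decision and the violation that exposes it. Conflicts among implementations do not contribute, and $n$ conjectures always suffice. For applications, Lemma~\ref{lem:trapfree} and Corollary~\ref{cor:blackbox} identify two settings that are always efficient: the target is a union of implementations, or one correct system can be executed.

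Some gaps remain. In the range of Theorem~\ref{thm:lower}, the term $n\kappa^d$ exceeds the lower bound by a factor $O(d\log\kappa)$. The term $n|\Gamma|^{\lfloor n/2\rfloor}$ exceeds it by a factor $O(n)$ for odd $n$, and $O(n|\Gamma|)$ for even $n$. We do not know whether the number of membership queries in Theorem~\ref{thm:input} can be made linear in $m$. Our results are theoretical, and an experimental comparison with the prototype of~\cite{BCEFR20} is left for future work.

\appendix
\section{Omitted Proofs}

\subsection{Omitted proofs of Section~\ref{sec:learn}}

\begin{proof}[Proof of Claim~\ref{clm:refine}]
For $0\le i\le|z|$ let $q_i=\delta(b,z[..i])$. Put $c_i=1$ if $q_i\ne\bot$ and $q_i\,z[i+1..]\in P$, and $c_i=0$ otherwise. Then $c_0=1$ iff $bz\in P$, and $c_{|z|}=1$ iff $\delta(b,z)\ne\bot$. These two values are known and differ. Binary search finds an $i$ with $c_{i-1}\ne c_i$ using at most $\lceil\log|z|\rceil$ queries.

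If $q_{i-1}=\bot$, both values would be $0$. The same would hold if $q_{i-1}z[i]\notin P$, since $P$ is prefix-closed. Hence $x=q_{i-1}z[i]$ is in $P$, and $\sift(x)=q_i$. For $e=z[i+1..]$, exactly one of $xe$ and $q_ie$ is in $P$. So $x\ne\sift(x)$, and therefore $x\notin B$.

Add $x$ to $B$, which stays prefix-closed. Replace the leaf $q_i$ by a node labeled $e$, with the leaves $x$ and $q_i$ on the appropriate sides. Every basis word again sifts to itself.
\end{proof}

\subsection{Omitted proofs of Section~\ref{sec:correct}}

\begin{proof}[Proof of Claim~\ref{clm:infinite}]
There are two non-empty residuals, according to whether the word ends with output $1$. Both lie in $R(v)$ for every $v\ne\epsilon$, so $n=\nu=2$. Let $\mathcal S_i$ be a concrete transducer that emits $(100)^i010^\omega$; it is contained in the target. For $i<j$, the transducer $\mathcal S_j$ emits $1$ at position $3i+1$, and $\mathcal S_i$ emits $1$ at position $3i+2$. So any two of these transducers are incompatible.
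\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:depth}]
A finite word generated by a contained transducer lies in $P$, and has a generated extension for each input. By induction on $j$, no such word is in $Z_j$. In particular $\dep(\epsilon)=\infty$. Depth depends only on the residual, so $d$ is finite. By~\eqref{eq:depth}, a trap of depth $j\ge2$ has an extension of depth $j-1$. Thus the values $1,\ldots,d,\infty$ all occur in $P$, which gives $d<n$.

It also follows that $d\ge1$ iff some word has depth $1$. A word $x\in P$ has depth $1$ iff some $\out(x,\sigma)$ is empty. This proves the second item.

For the third item, if $U$ is a union of languages of transducers, then each word of $P$ is generated by a contained transducer and so has infinite depth. If $\sim_U$ is reflexive, then each word of $P$ has the same residual as a word that a contained transducer generates on the same input. If $|\Sigma|=1$, the second item applies, because each word of $P$ extends to a word of $U$. If $|\Gamma|=1$, realizability gives $P=\Delta^*$.
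\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:input}]
For $x\in P$, let $L(x)$ be the set of finite bi-words $w$ in which each letter $w[i]=\bi{\sigma}{\gamma}$ satisfies $\gamma=\min\out(x\,w[..i-1],\sigma)$. As $U$ is trap-free, $L(x)$ has exactly one word for each input word. It depends only on the residual of $x$. Hence $P'=L(\epsilon)\subseteq P$ is the set of prefixes of the language $U'$ of a concrete transducer. The non-empty residuals of $P'$ are the sets $L(x)$ with $x\in P'$, and there are at most $n$ of them.

We show that there are also at most $m\nu$. Fix an input word $v$. The family of sets $L(x)$, for $x\in P$ with input $v$, is determined by $R(v)$. So it suffices to show that this family has at most $m$ members.

For such an $x$, let $\mathcal S_x$ emit the outputs of $x$ as long as the input read is a prefix of $v$, and the least legal output in all other situations. It only has to remember its position in $v$ and the current residual, so it is a concrete transducer. It is contained in $U$ because $U$ is trap-free.

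Suppose that $x_1,x_2\in P$ have input $v$ and $L(x_1)\ne L(x_2)$. At a first difference we find $w\in L(x_1)\cap L(x_2)$ and $\sigma\in\Sigma$ for which the outputs $\gamma_i=\min\out(x_iw,\sigma)$ differ, say $\gamma_1<\gamma_2$. Then $x_2w\bi{\sigma}{\gamma_1}\notin P$. This word is a mixture: $\mathcal S_{x_2}$ generates $x_2w$, and $\mathcal S_{x_1}$ emits $\gamma_1$ in the last step of the same input. So $\mathcal S_{x_1}$ and $\mathcal S_{x_2}$ are incompatible. The family therefore has at most $m$ members, and $U'$ has rank at most $K$.

Now run Alg.~\ref{alg:main} on the trap-free target $U'$, simulating its oracles. The output set of $b\in B$ and $\sigma$ in $U'$ is $\{\min\out(b,\sigma)\}$, which costs one query. Every other membership query asks whether $be\in P'$, for some $b\in B\subseteq P'$ and $|e|\le\ell$. We answer it letter by letter, with at most $\ell$ queries about $U$. Conjectures are passed to the oracle for $U$. If one is accepted, we stop. Otherwise the counterexample lies outside $P$, hence outside $P'$, and is a valid answer for $U'$. The bounds follow from Lemma~\ref{lem:trapfree}.
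\end{proof}

\subsection{Omitted proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Claim~\ref{clm:locks}]
The stated condition is necessary by (A). Call a bi-word \emph{honest} if it has output $u[s]$ at each position $s\le rp$ for which its input begins with $a^s$. An honest word satisfies neither (A) nor (B), so it is in $P$. A transducer that meets the condition generates only honest words, since a word generated on $a^s$ extends to one generated on $a^{rp+1}$. So the condition is also sufficient, and $U$ is realizable. Honesty is checked position by position. Hence all mixtures of contained transducers are honest, and $m=1$.

The plain automaton has $2rp+1$ states, and the keyed one has $2rp+1+r(d-1)\le3rp$. The depth of a word in $P$ depends only on the state that it reaches. From a good state, each input admits an output leading to a good state, so these states have infinite depth. Let $s$ be a position of lock $i$. By~\eqref{eq:depth} and downward induction on $s$, the state $\bad_s$ has depth $ip-s+1$ in the plain variant. In the keyed variant, the $j$-th state of a chain has depth $d-j$, and $\bad_s$ has depth $\min\{d,\,ip-s+1\}$. The largest value, $p$ or $d$ respectively, is attained at the reachable state $\bad_1$.
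\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:input}]
By~\cite{dB46}, there is a sequence $\beta\in\{0,1\}^\omega$ of period $2^k$ whose $2^k$ shifts begin with pairwise distinct words of length $k$. We also use the following observation. A transducer with $N$ states has, on a constant input, a run that eventually repeats a cycle of length at most $N$. Fixing one output per state, it generates a word with eventual period at most $N$.

For the first item, let $\Gamma=\{0,1\}^2$. Let $U$ consist of the $2^k$ words whose first output component is a shift of $\beta$ and whose second is $(10^{c-1})^\omega$. It is trap-free since $|\Sigma|=1$. Two distinct words of $U$ differ at infinitely many positions, so they can be mixed in infinitely many ways. As $U$ is a finite safety language, some finite mixture lies outside $P$. Thus a consistent contained transducer generates exactly one infinite word, and two such transducers are incompatible iff their words differ. This gives $m=2^k$.

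For $|v|\ge k$, each word of $P$ with input $v$ determines its continuation, and all shifts of $\beta$ occur as continuations. So $R(v)$ depends only on $|v|\bmod c$, and $\nu\le k+c\le2c$. Since $c$ is odd, each word of $U$ has least eventual period $2^kc$. The observation gives the bound on the number of states.

For the second item, let $\Sigma=\{a,a'\}$ and $\Gamma=\{0,1\}$. Let $v\oplus u\in U$ iff one of the following holds:
\begin{itemize}
\item $u[1]=0$ and $v[2]=a'$;
\item $u[1]=0$, $v[2]=a$ and $u[3..]=\beta$;
\item $u[1]=1$, $v[2]=a$ and $u[3..]$ is a shift of $\beta$.
\end{itemize}
This is a safety language with a regular set of prefixes. The only traps are the one-letter words with output $1$, and they have depth $1$. A transducer is contained in $U$ iff it always emits $0$ first and, when the second input is $a$, emits $\beta$ from position $3$ on. Such transducers exist, and mixtures preserve this property, so $m=1$. By the observation, applied to the input $a^\omega$, each has at least $2^k$ states.

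Finally, $R(v)$ is constant on each of the following classes of input words: $|v|=0$; $|v|=1$; $v[2]=a'$; $v[2]=a$ and $|v|=2+j$, for each $0\le j<k$; and $v[2]=a$ and $|v|\ge k+2$. In the last class, $R(v)$ has one residual for each shift of $\beta$. Hence $\nu\le k+4$.
\end{proof}

\end{document}
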